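# Local minima of compositions of near-identity functions under a Lipschitz constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression with a composition $h_m\circ\cdots\circ h_1$ of maps of $\mathbb R^d$, subject only to the constraint that every $h_i-\mathrm{Id}$ is $\epsilon$-Lipschitz. Bartlett, Evans and Long proved that this region contains no suboptimal point with vanishing derivative. We show that it can nevertheless contain suboptimal local minima, however small $\epsilon$ is. For $d\ge2$ and $m\ge3$ there can be exponentially many, even when the data can be fitted exactly, and deciding whether planar data can be fitted is NP-hard. We also determine how bad local minima can be when $m\epsilon$ is below an absolute constant. For every distribution and dimension, each of them is as good as the best composition that obeys the constraint with $\epsilon$ replaced by $(1-C(m\epsilon)^4)\epsilon$. The order $(m\epsilon)^4$ is sharp for every $m\ge2$.

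## 1. Introduction

A residual network (He et al., 2016) builds a function from layers that each perturb the identity. Hardt and Ma (2017) showed that linear networks of this kind have no suboptimal critical points while the perturbations are small. Bartlett, Evans and Long (2018) proved a nonlinear version. If every $h_i-\mathrm{Id}$ has Lipschitz constant at most $\epsilon<1$, and the derivatives of the quadratic loss with respect to the functions $h_i$ vanish, then the composition is optimal. They interpret this as saying that interactions between layers cannot stall a descent method, provided that something, such as regularization, keeps the layers near the identity.

The mechanism that keeps the layers there also changes the optimization problem. The most direct mechanism is to impose the Lipschitz bound as a constraint, as invertible residual networks do (Behrmann et al., 2019). Descent can then stop on the boundary of the region, where the derivative is not zero. We ask whether it can stop at a suboptimal point, and how suboptimal that point can be. With one layer the problem is convex, so any obstruction must come from composition.

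Our first result is a guarantee. When $m\epsilon$ is small, every local minimizer competes with all networks of the same depth whose Lipschitz bound is smaller by a fraction $O((m\epsilon)^4)$. Our second result shows that this order cannot be improved, using four examples in the plane. Our third concerns the realizable case, where three layers already produce exponentially many suboptimal basins and make exact fitting NP-hard.

Earlier guarantees for nonlinear residual networks compare unconstrained local minima or critical points with linear predictors (Shamir, 2018; Yun et al., 2019), or treat unconstrained continuum models (Lu et al., 2020; Barboni et al., 2021). Shamir (2018, Section 4) observes, in a scalar example, that constraining the parameters of a residual unit and an output weight can create a bad local minimum. That example, like the hardness theorem of Blum and Rivest (1992), concerns a fixed parameterization, whereas our layers are arbitrary functions.

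We borrow three ideas. Zaichyk et al. (2019) use Kirszbraun's theorem to reduce regression with one Lipschitz map to constraints on pairs of points. Following a pair of points through a composition is the viewpoint of the scaled relative graph (Ryu et al., 2019). Encoding PARTITION in the two-way choices of a linkage goes back to Saxe (1979) and Hopcroft et al. (1985).

## 2. Notation and Definitions

The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_L$ is the Lipschitz seminorm, and $R_t$ is the rotation of the plane through the angle $t$. A *network* is a tuple $\mathbf h=(h_1,\dots,h_m)$ of maps from $\mathbb R^d$ to itself, and it computes $h=h_m\circ\cdots\circ h_1$. For $0<\epsilon<1$ and a distribution $P$ with bounded support, set
$$\mathcal N_\epsilon=\{\mathbf h:\|h_i-\mathrm{Id}\|_L\le\epsilon\text{ for all }i\},\qquad Q(h)=\tfrac12\mathbf E_{(X,Y)\sim P}\|h(X)-Y\|^2 .$$
A finite data set is identified with the uniform distribution on it. The layers of a network in $\mathcal N_\epsilon$ are bijections, by the contraction principle.

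We write $T=m\epsilon$. Unless stated otherwise, $T\le c$, where $c$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We give $\mathcal N_\epsilon$ the topology of uniform convergence on bounded sets. A *trap* is an open set $U\subset\mathcal N_\epsilon$ on which $Q$ attains its infimum, with
$$\inf_{\mathcal N_\epsilon}Q<\min_UQ<\inf_{\partial U}Q .$$
A trap contains a suboptimal local minimizer, and no continuous descent path starting near that minimizer can leave the trap. Since mollification preserves $\mathcal N_\epsilon$, such starting points include smooth networks.

A network $\mathbf h\in\mathcal N_\epsilon$ with differentiable layers is *stationary* if $\sum_iD_{h_i}Q(h)(g_i-h_i)\ge0$ for all $\mathbf g\in\mathcal N_\epsilon$. Here, with $F_i=h_i\circ\cdots\circ h_1$,
$$D_{h_i}Q(h)(\Delta)=\mathbf E\langle h(X)-Y,\;J_i(X)\Delta(F_{i-1}(X))\rangle,\qquad J_i=Dh_m(F_{m-1})\cdots Dh_{i+1}(F_i).$$

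A rescaling makes the constraint symmetric under reversal of the layers. Put
$$\theta=\arcsin\epsilon,\quad\rho=\cos\theta,\quad\tau=\tan(\theta/2),\quad\lambda=\sec\theta+\tan\theta,\quad\mu=\ln\lambda ,$$
so that $\tanh(\mu/2)=\tau$. The *hidden maps* of $\mathbf h$ are $\phi_i=\rho^{-i}F_i$, with $\phi_0=\mathrm{Id}$. The *chord* of two inputs $x,x'$ is the sequence $z_i=\phi_i(x)-\phi_i(x')$. For any sequence $z=(z_0,\dots,z_m)$ and $1\le i\le m$, define
$$\dot z_i=\frac{z_i-z_{i-1}}{2\tau},\qquad\bar z_i=\frac{z_i+z_{i-1}}2,\qquad q_i(z)=\|\dot z_i\|^2-\|\bar z_i\|^2 .$$
Expanding the squares gives
$$\|\rho z_i-z_{i-1}\|^2-\epsilon^2\|z_{i-1}\|^2=2\tau\rho\epsilon\,q_i(z).\tag{1}$$
We call $z$ *admissible* if $q_i(z)\le0$ for all $i$, or equivalently
$$\|z_i-z_{i-1}\sec\theta\|\le\|z_{i-1}\|\tan\theta .\tag{2}$$
The reversal of an admissible sequence is admissible.

**Lemma 1.** *Maps $\phi_0=\mathrm{Id},\phi_1,\dots,\phi_m$ from a set $\mathcal X\subset\mathbb R^d$ to $\mathbb R^d$ are restrictions of the hidden maps of a network in $\mathcal N_\epsilon$ if and only if all their chords are admissible.*

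**Proof.** Necessity follows from (1). Conversely, (2) shows that each $\phi_i$ is injective. We can therefore define $h_i(\rho^{i-1}\phi_{i-1}(x))=\rho^i\phi_i(x)$, and $h_i-\mathrm{Id}$ is $\epsilon$-Lipschitz by (1). By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. ∎

By translating hidden states we can arrange that $h_i(0)=0$ for $i<m$, without changing $h$ or any chord. Among these *centered* networks, the sublevel sets of $Q$ are compact, by the Arzelà–Ascoli theorem. Hence $Q$ attains its infimum on every nonempty closed set defined by conditions on chords.

The following elementary facts are proved in Appendix A.

**Lemma 2.**

1. *If $z$ is admissible, then $\|z_j-z_i\|\le(\lambda^{|j-i|}-1)\|z_i\|$ for all $i,j$.*
2. *If $z$ is admissible, then $\|z_j-z_0\sec j\theta\|\le\|z_0\|\tan j\theta$.*
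3. *In the plane, each sequence $\lambda^{\pm i}u$ or $R_{\pm i\theta}u$ is admissible, and no other admissible sequence has the same endpoints.*
4. *If $z_i=\cosh(i\mu+a)u+\sinh(i\mu+a)v$, then $q_i(z)=\cosh^2(\mu/2)(\|v\|^2-\|u\|^2)$.*
5. *Let $t_i=t_0+i\theta\in(-\pi/2,\pi/2)$, $H_i=(0,\sin t_i)$ and $B_i=(w_i,\beta\sec t_i)$. With $\gamma_i=\cos^2(\theta/2)\cos(t_{i-1}+t_i)$,*
$$q_i(B\pm H)=q_i(w)+\gamma_i\left(1-\beta^2\sec^2t_{i-1}\sec^2t_i\right).\tag{3}$$

## 3. A fourth-order guarantee for stationary points

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $d$, $m$ and $P$. Suppose that $T=m\epsilon\le c$, and let $\epsilon'=(1-CT^4)\epsilon$. If $\mathbf h$ is a local minimizer or a stationary point of $Q$ in $\mathcal N_\epsilon$, then*
$$Q(h)\le Q(g)\qquad\text{for all }\mathbf g\in\mathcal N_{\epsilon'} .$$

In particular, if a network in $\mathcal N_{\epsilon'}$ computes the regression function, then every local minimizer and every stationary point in $\mathcal N_\epsilon$ is a global minimizer.

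The proof moves the hidden maps of $\mathbf h$ toward those of $\mathbf g$. The direct estimate for a straight motion asks for a margin of order $T^2$. To reach $T^4$, we add a correction that evens out the velocity of each chord and leaves its endpoints alone.

For a sequence $u$, let $u^\circ$ be the sequence with the same endpoints given by
$$u^\circ_i=\cosh(i\mu)u_0+\sinh(i\mu)p,\qquad p=\frac{u_m-\cosh(m\mu)u_0}{\sinh(m\mu)} .$$
Since $u\mapsto u^\circ$ is linear, it can be applied to all chords at once.

**Lemma 4.** *There are an absolute constant $C_0$, and numbers $\kappa,s_0\in(0,1/2)$ depending only on $T$, with the following property. Suppose that $z$ is admissible, $\eta_0=z_0$ is a unit vector, and $q_i(\eta)\le-C_0T^4$ for all $i$. Let*
$$\xi=(1-\kappa)(\eta-z)+\kappa(z^\circ-z)+\kappa(\eta^\circ-z).\tag{4}$$
*Then $z+s\xi$ is admissible for $0\le s\le s_0$.*

**Proof.** For a sequence $u$, define its mean velocity, the spread of its velocity, and its linear interpolant by
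$$v(u)=\frac1m\sum_i\dot u_i,\qquad V(u)^2=\frac1m\sum_i\|\dot u_i-v(u)\|^2,\qquad(Lu)_i=u_0+2i\tau\,v(u).$$
Both $v(u)$ and $Lu$ depend only on the endpoints of $u$. By Cauchy–Schwarz,
$$\|u_i-(Lu)_i\|\le2m\tau V(u)=O(TV(u)).\tag{5}$$
So if the terms of $u$ are $O(1)$, then
$$\frac1m\sum_iq_i(u)=\|v(u)\|^2-\frac1m\sum_i\|\overline{Lu}_i\|^2+V(u)^2+O(TV(u)).\tag{6}$$

Now let $u$ be $z$ or $\eta$. By Lemma 2, Part 1, $u_i=u_0+O(T)$, so $p=O(1)$ and $\dot u^\circ_i=p+O(T)$. Consequently
$$\dot u^\circ_i=v(u)+O(T),\qquad V(u^\circ)=O(T).\tag{7}$$
By Lemma 2, Part 4, $q_i(u^\circ)$ does not depend on $i$. We subtract (6) for $u$ from (6) for $u^\circ$ and use the admissibility of $u$. This gives, for every $i$,
$$q_i(u^\circ)\le-V(u)^2+O(TV(u)+T^2)\le-\tfrac12V(u)^2+O(T^2).\tag{8}$$

Set $M^2=V(z)^2+V(\eta)^2+\|v(z)-v(\eta)\|^2$. By (5) and (7), each $w\in\{\eta,z^\circ,\eta^\circ\}$ satisfies
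$$\|\bar w_i-\bar z_i\|^2=O(T^2M^2+T^4).\tag{9}$$
By (7) again,
$$\|\dot z^\circ_i-\dot z_i\|^2+\|\dot\eta^\circ_i-\dot z_i\|^2\ge\tfrac12\|\dot z^\circ_i-\dot\eta^\circ_i\|^2\ge\tfrac14\|v(z)-v(\eta)\|^2-O(T^2).\tag{10}$$

Give $w=\eta,z^\circ,\eta^\circ$ the weights $\alpha_w=1-\kappa,\kappa,\kappa$. Since $q_i$ is a quadratic form,
$$q_i(z+s\xi)=(1-s-s\kappa)q_i(z)+sE_i+s^2q_i(\xi),\qquad E_i=\sum_w\alpha_w\big(q_i(w)-q_i(w-z)\big).$$
By (8), (9) and (10), there is an absolute constant $K$ such that, for all $\kappa\in(0,1/2)$,
$$E_i\le\tfrac12q_i(\eta)+K(T^2M^2+T^4)-\kappa\left(\tfrac14M^2-KT^2\right).$$
The choice $\kappa=4KT^2$ cancels the terms in $M^2$. With $C_0=2(1+K+4K^2)$ we obtain $E_i\le-T^4$. Finally $q_i(\xi)\le\|\dot\xi_i\|^2=O(1)$, so a small multiple of $T^4$ serves as $s_0$. ∎

**Proof (of Theorem 3).** Let $\phi$ and $\psi$ be the hidden maps of $\mathbf h$ and $\mathbf g$, both regarded as members of $\mathcal N_\epsilon$. Let $\eta$ be a chord of $\psi$, scaled so that $\|\eta_0\|=1$. From (1) and $2\tau\rho\le\epsilon$,
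$$q_i(\eta)\le-(1-\epsilon'/\epsilon)\|\eta_{i-1}\|^2\le-CT^4/2 .$$
Take $C=2C_0$. Define $\Xi(x)$ by (4), with $\phi(x)$ and $\psi(x)$ in place of $z$ and $\eta$. Then $\Xi_0=0$ and $\Xi_m=\psi_m-\phi_m$.

By Lemmas 4 and 1, for $0\le s\le s_0$ the maps $\phi_i+s\Xi_i$ are the hidden maps of a network $\mathbf h^s\in\mathcal N_\epsilon$. This network computes $(1-s)h+sg$, so by convexity
$$Q(h^s)\le Q(h)-s\big(Q(h)-Q(g)\big).\tag{11}$$

We next compare the layers of $\mathbf h^s$ and $\mathbf h$. The maps $G_i=\rho^i\Xi_i$ are Lipschitz. Given $x$ and $i$, let $y=F_{i-1}(x)$, and let $x^s$ solve $F_{i-1}(x^s)+sG_{i-1}(x^s)=y$. The inverse of $F_{i-1}+sG_{i-1}$ is $(1-\epsilon)^{-m}$-Lipschitz, so $\|x^s-x\|=O(s\|G_{i-1}(x)\|)$. Moreover,
$$h^s_i(y)=F_i(x^s)+sG_i(x^s)=h_i\big(y-sG_{i-1}(x^s)\big)+sG_i(x^s).\tag{12}$$
Thus $(h^s_i-h_i)/s$ is bounded on bounded sets, uniformly in $s$. In particular $\mathbf h^s\to\mathbf h$, and (11) proves the theorem for local minimizers.

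If $\mathbf h$ is stationary, (12) gives
$$\lim_{s\to0}\frac{h_i^s(y)-h_i(y)}s=G_i(x)-Dh_i(y)G_{i-1}(x).$$
Apply the definition of stationarity to $\mathbf h^s$, divide by $s$, and use dominated convergence. Since $\sum_i(J_iG_i-J_{i-1}G_{i-1})=G_m=g-h$, the result is
$$\mathbf E\langle h(X)-Y,\,g(X)-h(X)\rangle\ge0 .$$
This implies $Q(g)\ge Q(h)$. ∎

## 4. Bad local minima with four examples

The margin in Theorem 3 has the right order at every depth $m\ge2$.

**Theorem 5.** *There are absolute constants $c,c'>0$ such that the following holds for $d=2$, all $m\ge2$ and $T=m\epsilon\le c$. Let $\epsilon'=(1-c'T^4)\epsilon$. There are a data set of four examples, a trap $U\subset\mathcal N_\epsilon$ and a network $\mathbf g\in\mathcal N_{\epsilon'}$ with $Q(g)<\min_UQ$.*

Neither $m$ nor $d$ can be reduced. For $m=1$ the problem is convex. For $d=1$, admissibility says that $\lambda^{-1}\le z_i/z_{i-1}\le\lambda$, which is a convex condition once $z_0$ is fixed. The proof of Theorem 3 then applies with $\kappa=0$ and $\epsilon'=\epsilon$.

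The inputs are close to the corners of a unit square. The early layers are limited by its horizontal sides, and the late layers by its vertical sides. During the early layers the vertical sides are free to lean by about $T^2$ in either direction, and either choice helps the late layers.

Index four inputs by $\sigma,\sigma'\in\{\pm1\}$. Their hidden states can be written uniquely as
$$\phi_i(x_{\sigma\sigma'})=o_i+\tfrac12(\sigma A_i+\sigma'B_i+\sigma\sigma'H_i).$$
Up to sign, the six chords are $A\pm H$, $B\pm H$ and $A\pm B$. Let
$$k=\lfloor m/2\rfloor,\quad\alpha=k\theta,\quad\omega=\alpha^2/4,\quad\beta=\sqrt{1-\omega^2},\quad\nu=\lambda^{m-k}-1 ,$$
so that $\omega=\Theta(T^2)$ and $\nu=\Theta(T)$. The inputs are specified by
$$o_0=0,\qquad A_0=(\cos\alpha,0),\qquad B_0=(0,\beta\sec\alpha),\qquad H_0=(0,-\sin\alpha).$$
For a network in $\mathcal N_\epsilon$, write $B_m+H_m=u=(u_1,u_2)$ and $B_m-H_m=v=(v_1,v_2)$, and set
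$$\ell=\frac{u_2}{1+\nu}-(1+\nu)v_2 .$$

**Lemma 6.**

1. *Every network in $\mathcal N_\epsilon$ has $\ell\le3\nu v_1^2$.*
2. *For each sign, some network in $\mathcal N_\epsilon$ has $\omega\le\pm v_1\le2\omega$ and $\ell\ge\nu\omega^2/2$.*

**Proof.** Part 1: Apply Lemma 2, Part 2, to $A+H$ and $A-H$, which start at unit vectors. The triangle inequality gives
$$\|2H_k+2e_2\tan\alpha\|\le2\tan\alpha .$$
By Lemma 2, Part 1,
$$\|(B_k-H_k)-v\|\le\nu\|v\|,\qquad\|u-(B_k+H_k)\|\le\nu\|B_k+H_k\| .$$
With $u'=u/(1-\nu^2)$, completing the square turns the last inequality into $\|(B_k+H_k)-u'\|\le\nu\|u'\|$. Therefore $p=u'-v+2e_2\tan\alpha$ satisfies
$$\|p\|\le S:=2\tan\alpha+\nu\|u'\|+\nu\|v\|=O(T),$$
and so $p_2\le S-p_1^2/(2S)$. Both $u'$ and $v$ equal $e_2+O(T)$, so $\|u'\|\le u'_2+(u'_1)^2$ and $\|v\|\le v_2+v_1^2$. Substituting these bounds,
$$\ell=(1-\nu)u_2'-(1+\nu)v_2\le\nu\big((u_1')^2+v_1^2\big)-\frac{(u_1'-v_1)^2}{2S}\le3\nu v_1^2 .$$
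The final step uses $(u_1')^2\le2v_1^2+2(u_1'-v_1)^2$ and $4\nu S\le1$.

Part 2: Take $o_i=0$. For $i\le k$, put $t_i=(i-k)\theta$ and $w_i=\pm(\alpha^2-t_i^2)/4$, and define
$$A_i=(\cos t_i,0),\qquad B_i=(w_i,\beta\sec t_i),\qquad H_i=(0,\sin t_i).$$
For $i=k+j\ge k$, define
$$A_i=(\cosh j\mu,0),\qquad B_i=(\pm\omega,\beta)\cosh j\mu,\qquad H_i=(0,\sinh j\mu).$$
The definitions agree at $i=k$.

The chords $A\pm B$ are admissible because $\bar A_i\pm\bar B_i=(1,\pm1)+O(T)$ and $\dot A_i,\dot B_i=O(T)$. For $i>k$, Lemma 2, Part 4, gives $q_i(A\pm H)=q_i(B\pm H)=0$. For $i\le k$, the chords $A\pm H$ rotate as in Lemma 2, Part 3.

It remains to check $B\pm H$ for $i\le k$. Let $r_i=t_{i-1}^2+t_i^2$. Then $\dot w_i^2\le r_i/8$, $|\bar w_i|=\omega-r_i/8$ and $\sec^2t_{i-1}\sec^2t_i\ge1+r_i$. Since $\gamma_i\le1$ and $\gamma_i\beta^2\ge1/2$, (3) gives
$$q_i(B\pm H)\le\left(\frac{r_i}8-\omega^2+\frac{\omega r_i}4\right)+\left(\omega^2-\frac{r_i}2\right)\le0 .$$
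Lemma 1 now supplies a network. With $a=(m-k)\mu$, it has $v_1=\pm\omega\cosh a$ and
$$\ell=2(1-\beta)\cosh a\sinh a\ge\nu\omega^2/2 .\qquad∎$$

**Proof (of Theorem 5).** Let $M_\pm$ be the maximum of $\ell$ on $\{\pm v_1\ge0\}$, which exists by compactness. Replacing the functional $v_1$ by $-v_1$ if necessary, assume that $M_+\ge M_-$. Put
$$U=\{v_1<0\},\qquad\ell'=\ell+\frac{\nu\omega}{16}v_1 .$$
By Lemma 6, $\ell'\le0$ on $\{v_1=0\}$, a set that contains $\partial U$, and
$$\tfrac38\nu\omega^2\le\sup_U\ell'\le M_- .$$

Let $\mathbf h$ attain $M_+$, with $h_i(0)=0$ for all $i$. The two parts of Lemma 6 show that it has $v_1\ge\omega/3$, and hence $\ell'\ge M_-+\nu\omega^2/48$. Define $g_i=\mathrm{Id}+(1-c'T^4)(h_i-\mathrm{Id})$. Then $\mathbf g\in\mathcal N_{\epsilon'}$, and at the four inputs $g-h=O(c'T^5)$. Since $\nu\omega^2=\Theta(T^5)$, a small enough $c'$ gives $\ell'(g)>M_-$.

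Finally we choose the labels. The functional $\ell'$ has the form $\ell'(f)=\sum_x\langle p_x,f(x)\rangle$, where $x$ runs over the four inputs, and it is unchanged by translating $f$. Give $x$ the label $Np_x$. Then
$$8Q(f)=\sum_x\|f(x)\|^2-2N\ell'(f)+\text{const}.$$
The first term is nonnegative, and a translation of the last layer makes it $O(1)$. For large $N$, and after such a translation of $\mathbf g$, we therefore have
$$Q(g)<\min_{\{v_1\le0\}}Q<\inf_{\{v_1=0\}}Q .$$
So $U$ is the required trap. ∎

## 5. Bad local minima in the realizable case

The labels in Theorem 5 are far from anything the network can fit. Traps also occur when the optimal loss is zero.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following hold whenever $m\ge3$ and $m\epsilon\le c$.*

1. *For every $d\ge2$ and even $n\ge4$, there is a data set of $5n+2d+4$ examples that some network in $\mathcal N_\epsilon$ fits exactly, and for which $\mathcal N_\epsilon$ contains $\binom n{n/2}-2$ disjoint traps.*
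2. *Fix $d=2$, the depth $m$ and an algebraic $\epsilon$. It is NP-hard to decide whether a given data set is fitted exactly by some network in $\mathcal N_\epsilon$. The coordinates of the data can be taken in a fixed number field.*

Notice that exact fitting is a convex feasibility problem for $m=2$. The only unknowns are the values of $\phi_1$ on the data, and (2) and its reversal confine their differences to fixed balls.

We construct a square that must lean left or right by a definite amount after the first layer, and is upright again at the output. We then place $n$ such squares in a closed chain.

### One square

Let $t_i=(i-\frac54)\theta$ and $r_i=t_{i-1}^2+t_i^2$. Thus $r_1=\frac{13}8\theta^2$, $r_2=\frac58\theta^2$, and $r_i\ge\frac{29}8\theta^2$ for $i\ge3$. Set
$$A_i=(\cos t_i,0),\qquad H_i=(0,\sin t_i),\qquad w=(0,\omega,\omega\sec\theta,0,\dots,0).$$
We choose new values of $\omega,\beta>0$ so that the right side of (3) vanishes for $i=1,2$:
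$$\beta^2=\left(1+\frac{q_i(w)}{\gamma_i}\right)\cos^2t_{i-1}\cos^2t_i,\qquad i=1,2 .$$
Here $q_1(w)=\omega^2(1-\tau^2)/(4\tau^2)$ and $q_2(w)=-\omega^2/(1-\tau^2)$, so the equations are linear in $\omega^2$ and $\beta^2$. Subtracting them gives $\omega^2(\theta^{-2}+O(1))=r_1-r_2+O(\theta^4)$. Hence
$$\omega^2=\theta^4+O(\theta^6),\qquad\beta^2=1-\tfrac58\theta^2+O(\theta^4).$$
For $i\ge3$ we have $q_i(w)\le\theta^2+O(\theta^4)$, so the right side of (3) is at most
$$\tfrac{13}8\theta^2-r_i+O(r_i^2)\le-r_i/2 .\tag{13}$$

Next we replace $\beta\sec t$ by a function that the rigid chords of Lemma 2, Part 3, can produce. Let $\zeta=\mu/\theta=1+O(\theta^2)$. We claim that there is a function
$$b(t)=\tfrac12a_+e^{\zeta t}+\tfrac12a_-e^{-\zeta t}+a_0\cos t,\qquad a_\pm=1+O(\theta^2),\quad a_0=O(\theta^2),$$
that agrees with $\beta\sec t$ at $t_0,t_1,t_2$. To find it, write
$$b(t)=(\beta+k_0)\cosh\zeta t+k_1\frac{\sinh\zeta t}\theta+k_2\frac{\cosh\zeta t-\cos t}{\theta^2}.$$
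At $t=j\theta$, the functions multiplying $k_0,k_1,k_2$ tend to $1,j,j^2$ as $\theta\to0$. The interpolation matrix therefore has a bounded inverse. Since $\sec t-\cosh\zeta t=O(\theta^4)$ at the three nodes, we get $k_0,k_1,k_2=O(\theta^4)$, which proves the claim. It also follows that $b(t)-\beta\sec t$ and its derivative are $O((|t|+\theta)^3)$.

For $\sigma\in\{\pm1\}$ define $B^\sigma_i=(\sigma w_i,b(t_i))$. Replacing $\beta\sec t$ by $b(t)$ leaves $q_1$ and $q_2$ equal to zero, and changes each later $q_i$ by $O(r_i^{3/2})$. By (13), the sequences $B^\sigma\pm H$ are admissible.

**Lemma 8.** *Suppose that $B_0=(0,b(t_0))$ and that $B+H$ and $B-H$ are admissible. Write $B_1=(x,y)$. Then $y\ge b(t_1)$, with equality only if $|x|=\omega$.*

**Proof.** By (2), $B_1$ lies in two discs with centers $B_0\sec\theta\pm(H_0\sec\theta-H_1)$. These centers are on the vertical axis, at heights $b(t_1)\mp\theta+O(\theta^2)$. Both boundary circles pass through $(\pm\omega,b(t_1))$, because $q_1(B^\sigma\pm H)=0$. Using the lower disc if $y\ge b(t_1)$, and the upper disc otherwise, we get $|x|\le\omega$. Also $y=1+O(\theta)$.

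Similarly, $B_2$ lies in two discs with centers $B_1\sec\theta\pm(H_1\sec\theta-H_2)$ and radii $\|B_1\pm H_1\|\tan\theta$. Since they meet,
$$\|B_1+H_1\|+\|B_1-H_1\|\ge2\|H_2-H_1\sec\theta\|\cot\theta .\tag{14}$$
When $B_1=(\omega,b(t_1))$, the point $(\omega\sec\theta,b(t_2))$ lies on both circles and on the vertical segment between their centers. The discs are then externally tangent, so (14) is an equality.

The left side of (14) is strictly increasing in $|x|$, and also in $y$ for $y>\|H_1\|$. Together with $|x|\le\omega$, this gives the lemma. ∎

### A closed chain of squares

For even $n$, let $\Gamma$ be the following subgraph of the grid $\mathbb Z^2$. It consists of the boundaries of the squares $[k-1,k]^2$, for $1\le k\le n$, and a *frame* made of four straight legs,
$$(0,0)\to(-2,0)\to(-2,n+2)\to(n,n+2)\to(n,n).$$
The graph has $5n+8$ vertices, and any two of them at distance one are adjacent. Any vertices $p,p'$ are joined by a path with $O(\|p-p'\|)$ edges. To join a square to the frame, go through $(0,0)$ for the first two legs and through $(n,n)$ for the last two.

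Let $\chi(p)\in\{0,1\}$ be the parity of the sum of the coordinates of $p$. Orient each edge rightward or upward, and define its *sign* as the increment of $\chi$ along it.

Let $s_1,\dots,s_n$ have sum $n$ and lie within $\delta$ of $1$, where $\delta$ is a small absolute constant. Given $\sigma\in\{\pm1\}^n$, assign a sequence to each edge of sign $\pm$ as follows.

| | horizontal edge | vertical edge |
|---|---|---|
| square $k$ | $s_k(A_i\pm H_i)$ | $s_k(B^{\sigma_k}_i\pm H_i)$ |
| frame | $R_{\pm t_i}(1,a_0)$ | $(0,a_\pm e^{\pm\zeta t_i})$ |

All these sequences are admissible. Apart from the vertical edges of the squares, they are of the rigid kinds in Lemma 2, Part 3.

Both routes across square $k$ sum to $s_k(A_i+B_i^{\sigma_k})$. The sum along the squares from $(0,0)$ to $(n,n)$ is therefore
$$n(\cos t_i,b(t_i))+\Big(w_i\sum_k\sigma_ks_k,\,0\Big).\tag{15}$$
Each leg of the frame has even length and alternating signs, so the sum along the frame is
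$$n(1,a_0)\cos t_i+\tfrac n2\left(0,a_+e^{\zeta t_i}+a_-e^{-\zeta t_i}\right)=n(\cos t_i,b(t_i)).\tag{16}$$

Whenever (15) and (16) agree, the assignment determines a position for each vertex, with $(0,0)$ at the origin. They agree for $i=0$ and $i=m$, because $w_0=w_m=0$, and the positions at those steps do not depend on $\sigma$.

The data set $\mathcal D_s$ has one example for each vertex. Its input is the position at step $0$, and its label is $\rho^m$ times the position at step $m$. For any network, let $W^s_k$ be the first coordinate of $z_1$, where $z$ is the chord of the inputs at the ends of the left edge of square $k$.

**Lemma 9.** *The vectors $(W^s_k)_k$ of the planar networks in $\mathcal N_\epsilon$ that fit $\mathcal D_s$ are exactly the vectors $(\sigma_ks_k\omega)_k$ with $\sigma\in\{\pm1\}^n$ and $\sum_k\sigma_ks_k=0$.*

**Proof.** Suppose that $\sum_k\sigma_ks_k=0$. Then positions are defined at every step, and the chords along edges are admissible. Each edge has $\bar z_i$ within $O(T+\delta)$ of its grid vector, and $\dot z_i$ within $O(T+\delta)$ of $e_2$ times its sign.

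For nonadjacent vertices $p,p'$, summing along a short path gives
$$\|\bar z_i\|\ge(1-O(T+\delta))\|p-p'\|,\qquad\|\dot z_i\|\le|\chi(p)-\chi(p')|+O(T+\delta)\|p-p'\| .$$
Since $\|p-p'\|\ge\sqrt2$, these chords are admissible too. Lemma 1 gives the required network.

Conversely, take a network that fits $\mathcal D_s$. By Lemma 2, Part 3, its chords along the frame and along the horizontal edges of the squares are those in the table. Its chords along the left and right edges of square $k$ must then have the form $s_k(B^{(k)}\pm H)$, for a sequence $B^{(k)}$ to which Lemma 8 applies. Comparing the route along the squares with (16) at step $1$ gives
$$\sum_ks_kB^{(k)}_1=n(0,b(t_1)).$$
The second coordinate forces equality in Lemma 8 for every $k$. So $B_1^{(k)}=(\sigma_k\omega,b(t_1))$ for some signs $\sigma_k$, and the first coordinate gives $\sum_k\sigma_ks_k=0$. ∎

**Proof (of Theorem 7).** Part 2: PARTITION asks whether given positive integers have a signed sum equal to zero, and it is NP-complete (Karp, 1972). Given an instance $c_1,\dots,c_{n/2}$, append $n/2$ zeros. Let $s_k$ be proportional to $N+c_k$, where $N$ is a large constant multiple of $\sum_kc_k$.

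Then $\sum_k\sigma_ks_k=0$ if and only if $\sum_k\sigma_k=0$ and $\sum_k\sigma_kc_k=0$. The signs of the appended entries can always be chosen to meet the first condition. By Lemma 9, $\mathcal D_s$ can be fitted exactly if and only if the instance has a solution. The coordinates of $\mathcal D_s$ are rational combinations, computable in polynomial time, of finitely many algebraic numbers that depend only on $m$ and $\epsilon$.

Part 1: Place $\mathcal D_s$ in the plane spanned by $e_1,e_2$. Add the $2(d-2)$ examples
$$\big(\pm Re_j,\ \pm(1+\epsilon)^mRe_j\big),\qquad3\le j\le d,$$
and let $Q_{s,R}$ be the resulting loss. A centered planar network that fits $\mathcal D_s$ extends to one with $Q_{s,R}=0$, by letting each layer multiply the other coordinates by $1+\epsilon$. We need a converse in the limit.

*Claim.* If $R\to\infty$ and a sequence of centered networks has $Q_{s,R}\to0$, then a subsequence converges to a network whose layers preserve the plane and which fits $\mathcal D_s$.

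Only the preservation of the plane needs proof. The origin has label zero, so after an $o(1)$ translation we may assume that every $f_i=h_i-\mathrm{Id}$ vanishes at $0$. Let $e=\pm e_j$ with $j\ge3$, and let $p_i=F_i(Re)$. Then
$$\langle f_i(p_{i-1}),e\rangle\le\epsilon\|p_{i-1}\|\le\epsilon(1+\epsilon)^{i-1}R .$$
Summed over $i$, the left side is $\langle p_m-p_0,e\rangle$, which is within $o(1)$ of the sum of the right side. So all these inequalities are tight up to $o(1)$, and $p_{i-1}/\|p_{i-1}\|\to e$. For fixed $x$,
$$\langle f_i(x),e\rangle\ge\epsilon\big(\|p_{i-1}\|-\|p_{i-1}-x\|\big)-o(1)\longrightarrow\epsilon\langle x,e\rangle .$$
Taking both signs of $e$ shows that the limit satisfies $\langle f_i(x),e_j\rangle=\epsilon\langle x,e_j\rangle$. This proves the claim.

Let $\mathbf 1=(1,\dots,1)$, and define
$$U_\sigma=\{\sigma_kW^{\mathbf 1}_k>0\text{ for all }k\},\qquad Z=\{W^{\mathbf 1}_k=0\text{ for some }k\}.$$
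The sets $U_\sigma$ are open and disjoint, and their boundaries lie in $Z$. Call $\sigma$ *balanced* if $\sum_k\sigma_k=0$. By Lemma 9, $Q_{\mathbf 1,R}$ vanishes somewhere in each balanced $U_\sigma$. By Lemma 9 and the claim, there is an $\eta>0$ such that $Q_{\mathbf 1,R}\ge\eta$ on $Z$ for all large $R$.

The networks are uniformly Lipschitz. So as $s\to\mathbf 1$ we have $\sqrt{Q_{s,R}}\to\sqrt{Q_{\mathbf 1,R}}$ and $W_k^s\to W_k^{\mathbf 1}$, uniformly in the network and in $R$. For $s$ close to $\mathbf 1$ and $R$ large, $Q_{s,R}$ therefore attains its infimum over each balanced $U_\sigma$, at a value below its infimum over $Z$.

Fix a balanced $\sigma^*$, and choose such an $s$ for which $\pm\sigma^*$ are the only solutions of $\sum_k\sigma_ks_k=0$. This is possible because every other $\sigma$ cuts out a proper subspace of the hyperplane orthogonal to $\sigma^*$.

By Lemma 9, $\mathcal D_s$ can be fitted, and every planar network that fits it lies in the open set $U_{\sigma^*}\cup U_{-\sigma^*}$. By the claim, the same holds for every zero of $Q_{s,R}$ once $R$ is large. The other $\binom n{n/2}-2$ balanced sets $U_\sigma$ are therefore traps. ∎

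## 6. Discussion

The theorem of Bartlett, Evans and Long provides a descent direction at every suboptimal near-identity network. Theorems 5 and 7 show that every route of descent may leave the near-identity region. Theorem 3 shows that a relative margin of order $(m\epsilon)^4$ between the constraint and the comparison class removes the difficulty.

Some bound on $m\epsilon$ is needed in Theorem 3. Take $d=2$, $m\ge4$ and $m\theta=7\pi/4$, and label the inputs $0$ and $e_1$ by themselves. Each layer turns their chord through an angle of at most $\theta$. Let $U$ be the set of networks whose total signed turn exceeds $3\pi/2$. Then $Q\ge1/8$ on $\partial U$ and $Q\ge1/16$ on $U$, while the layers $h_i=\rho R_\theta$, followed by a translation, give $Q<1/8$. So $U$ is a trap, although the identity fits the data.

Several questions remain. The sharp example in Theorem 5 is not realizable, and we do not know whether a smaller margin suffices in the realizable case. The hardness result concerns exact fitting, and does not exclude algorithms whose running time is polynomial in the inverse accuracy. Finally, our constructions do not say whether descent started at the identity enters a trap.

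## Appendix A. Proof of Lemma 2

Part 1: By (2), $\|z_i-z_{i-1}\|\le(\lambda-1)\|z_{i-1}\|$, and hence $\|z_i\|\le\lambda\|z_{i-1}\|$. Summing a geometric series proves the case $j>i$, and reversal proves the case $j<i$.

Part 2: For $0<t<\pi/2$, let
$$S_t(u,v)=\frac{(\|u\|^2+\|v\|^2)\cos t-2\langle u,v\rangle}{\sin t}=\big(\|v-u\sec t\|^2-\|u\|^2\tan^2t\big)\cot t .$$
For $s+t<\pi/2$, minimizing a quadratic in $v$ gives
$$\min_v\big(S_s(u,v)+S_t(v,w)\big)=\|u\|^2\cot s+\|w\|^2\cot t-\frac{\sin s\sin t}{\sin(s+t)}\left\|\frac u{\sin s}+\frac w{\sin t}\right\|^2=S_{s+t}(u,w).$$
Admissibility says that $S_\theta(z_{i-1},z_i)\le0$. By induction $S_{j\theta}(z_0,z_j)\le0$, which is the assertion.

Part 3: In the disc (2), the norm of $z_i$ is largest only at $\lambda z_{i-1}$ and smallest only at $\lambda^{-1}z_{i-1}$. The signed angle from $z_{i-1}$ to $z_i$ lies in $[-\theta,\theta]$, and equals $\pm\theta$ only at $R_{\pm\theta}z_{i-1}$. Since $m\theta<\pi$, the given endpoints force the corresponding extreme at every step.

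Part 4: With $a_i=(i-\frac12)\mu+a$, the identity $\tau=\tanh(\mu/2)$ gives
$$\dot z_i=\cosh(\mu/2)(u\sinh a_i+v\cosh a_i),\qquad\bar z_i=\cosh(\mu/2)(u\cosh a_i+v\sinh a_i).$$
Subtracting the squared norms gives the formula.

Part 5: Let $x_i=\sin t_i$, $y_i=\sec t_i$ and $t=(t_{i-1}+t_i)/2$. Then
$$(\dot x_i,\bar x_i)=\cos(\theta/2)\,(\cos t,\sin t),\qquad(\dot y_i,\bar y_i)=\frac{\cos(\theta/2)}{\cos t_{i-1}\cos t_i}\,(\sin t,\cos t).$$
Thus $q_i(x)=\gamma_i$ and $q_i(y)=-\gamma_i\sec^2t_{i-1}\sec^2t_i$. The cross term $\dot x_i\dot y_i-\bar x_i\bar y_i$ vanishes, and (3) follows. ∎
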